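\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\title{On noise-induced majority consensus in large vertex-transitive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study diffusively coupled scalar nodes with odd, dissipative dynamics, driven by a common linear multiplicative noise. The known sufficient condition for such noise to force a collective decision ties its intensity to the algebraic connectivity, and does not say which decision is taken. We show that there is no such threshold, and that the majority wins, when the graph is connected, vertex-transitive and unimodular (for example, any Cayley graph) and the initial opinions are i.i.d., bounded and biased by any fixed margin. For every nonzero noise and every positive coupling, the expected fraction of dissenting nodes in a large network becomes and remains arbitrarily small. At fixed degree, the time needed does not depend on the size of the network. Infinite networks are included, and the noise may be switched off after that time. Weakly coupled cubic bistable nodes can stay frozen in disagreement without noise. For cubic nodes we also show that weak noise produces a decision of non-vanishing amplitude, and that $N$ nodes synchronize exponentially on the majority alternative with probability $1-O(N^{-\gamma})$, where $\gamma>0$ depends only on the margin.
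\end{abstract}

\section{Introduction}

A network of sensors or social agents often has to choose between two alternatives, starting from weak private evidence and communicating only locally \cite{SL}. Bistable agents are a natural model, since each of them commits to a choice. Commitment is also an obstacle: weakly coupled bistable agents can disagree forever \cite{Keener}.

Russo and Shorten \cite{RS} proposed to remove this obstacle with a common multiplicative noise. For nodes $\dot x=rx-x^3$, coupling strength $c$, noise intensity $\sigma$ and algebraic connectivity $\lambda_2$, they proved synchronization when
\begin{equation}\label{eq:RS}
c\lambda_2>r-\sigma^2/2 ,
\end{equation}
and they suggested that enough noise might drive a whole population to consensus. For a large population, however, \eqref{eq:RS} leaves the main questions open. On rings and tori $\lambda_2\to0$ as the size grows, so the condition holds for all sizes only if $\sigma^2\ge2r$. In that range every state tends in probability to the undecided value $0$. The condition also says nothing about whether the decision reflects the evidence.

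This paper addresses both points for networks in which all nodes play the same role, namely connected unimodular vertex-transitive graphs. We allow any odd, dissipative scalar node dynamics, and we take bounded i.i.d.\ initial opinions with an arbitrarily small fixed margin for one alternative. We prove that \emph{any} nonzero noise and \emph{any} positive coupling bring all but a small expected fraction of a large network to that alternative. At fixed degree, this happens after a time independent of the number of nodes and of $\lambda_2$, and the bound holds at every later time. On infinite graphs, the probability that a node holds the majority opinion tends to one.

The noise acts by occasionally holding all states near zero, where the network is almost linear. We show that one such interval makes the influence of every single node on the entire future small, whatever correlations have built up before. A sharp threshold inequality then amplifies the margin.

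Section \ref{sec:prel} collects the tools and Section \ref{sec:problem} formulates the problem. The main theorem is proved in Section \ref{sec:main}. Section \ref{sec:appl} gives stronger conclusions for the decision model of \cite{RS}.

\subsection*{Related Work}

Lyapunov conditions of the type \eqref{eq:RS} were developed further in \cite{RWS,AS}. Contraction under common noise was recently characterized in \cite{KLS}, and synchronization of order-preserving systems is studied in \cite{FGS}. The last two works concern the merging of all trajectories. A decision network must instead keep the two alternatives apart.

That small influences imply a sharp threshold goes back to L.~Russo \cite{LRusso}, and Kalai \cite{Kalai} applied this to the aggregation of votes. Closest to our question is the work of Mossel, Neeman and Tamuz \cite{MNT}. They show that, after monotone and fair interaction on a large finite transitive graph, a \emph{population-wide vote} is correct with high probability. There, influences are controlled because the outcome is symmetric in the voters. The opinion of one node has no such symmetry, and their unanimity theorem requires an expander and a bias of order $d^{-1/2}$ at degree $d$.

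For zero-temperature Glauber dynamics on $\Z^D$, $D\ge2$, a well-known conjecture states that any bias leads to fixation on the majority. This was proved for a large bias in \cite{FSS}, and for a fixed bias in sufficiently high dimension in \cite{Morris}. The corresponding statement is false on the $3$-regular tree \cite{Howard}. Our theorem is a counterpart for the noise-driven network, with convergence in probability in place of fixation, and it covers all these lattices and all regular trees. It does not bear on the conjecture itself.

We use the influence inequality of \cite{BKKKL,GJN}, the mass transport principle \cite{LP}, the voting representation of the cubic nonlinearity \cite{DFL,EFP}, and an argument of Moore and Shannon \cite{MS}. The new step is the control of individual nodes in Lemmas \ref{lem:bridge} and \ref{lem:node}.

\section{Mathematical Preliminaries}\label{sec:prel}

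\subsection{Notation}
Vectors and matrices are indexed by a finite or countable set $\sV$. Inequalities, scalar functions and the positive part $w^+$ are understood entrywise. Given $M>0$, the cube $[-M,M]^{\sV}$ carries the product topology, and $S_j^\pm\xi$ denotes $\xi$ with its $j$-th entry replaced by $\pm M$. A set $A$ is \emph{increasing} if $\xi\in A$ and $\xi\le\xi'$ imply $\xi'\in A$.

\subsection{Influences}
Let $\xi$ have i.i.d.\ entries in $[-M,M]$, with atoms at both endpoints. The \emph{influence} of $j$ on an increasing Borel set $A$ is
$$
I_j(A)=\Pp(S_j^+\xi\in A)-\Pp(S_j^-\xi\in A).
$$
The following is a special case of \cite[Theorem 2.3]{GJN}, which builds on \cite{BKKKL}.

\begin{Theorem}\label{thm:infl}
There is a universal constant $c_0>0$ such that, if $A$ depends on finitely many entries and $\phi=\Pp(\xi\in A)\in(0,1)$, then
$$
\sum_jI_j(A)\ge c_0\,\phi(1-\phi)\log\frac1{\max_jI_j(A)} .
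$$
\end{Theorem}

\subsection{Complex networks}
Graphs $\sG=(\sV,\mathcal E)$ are simple, undirected, connected and locally finite. We write $N\le\infty$ for the number of nodes, $\sN_i$ for the neighbors of $i$ and $L$ for the Laplacian. If $N<\infty$, then $\lambda_2$ is the smallest positive eigenvalue of $L$.

\begin{Definition}
A graph is \emph{homogeneous} if it is vertex-transitive and unimodular. The latter means that
\begin{equation}\label{eq:mtp}
\sum_vF(j,v)=\sum_vF(v,j)\qquad\text{for all }j\in\sV
\end{equation}
whenever $F:\sV^2\to[0,\infty]$ is invariant under applying an automorphism to both arguments.
\end{Definition}

All finite vertex-transitive graphs and all Cayley graphs are homogeneous \cite[Chapter 8]{LP}. Examples are rings, tori, the lattices $\Z^D$ and regular trees. We denote the degree by $d$. For $c>0$, the matrix $H_t=e^{-ctL}$ is the transition matrix of the random walk that crosses each incident edge at rate $c$. Its entries are positive for $t>0$.

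\section{Problem statement}\label{sec:problem}

We consider the It\^o equations
\begin{equation}\label{eq:net}
dx_i=\Big[f(x_i)+c\sum_{j\in\sN_i}(x_j-x_i)\Big]dt+\sigma x_i\,db,\qquad i\in\sV,
\end{equation}
where: (i) $x_i\in\R$, and its sign is the opinion of node $i$; (ii) $f\in\mathcal C^1$; (iii) $b$ is one standard Brownian motion shared by all nodes. With $B(t)=\sigma b(t)-\sigma^2t/2$ and $x=e^B\tilde x$, equation \eqref{eq:net} becomes
\begin{equation}\label{eq:path}
\frac{d\tilde x}{dt}=e^{-B}f(e^B\tilde x)-cL\tilde x .
\end{equation}
This is a locally Lipschitz differential equation in $\ell^\infty(\sV)$, and on infinite graphs we take it as the definition of the solution. It makes sense for every continuous $B$ with $B(0)=0$. Switching the noise off means holding $B$ constant from then on.

The initial evidence will favor the positive alternative. We ask for the following property.

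\begin{Definition}\label{def:cons}
Network \eqref{eq:net} achieves \emph{uniform majority consensus} on a class of graphs if for every $\varepsilon>0$ there are finite deterministic $N_0$ and $t_*$ such that, on every graph of the class with $N_0\le N\le\infty$,
\begin{equation}\label{eq:goal}
\Pp\big(x_i(t)\le0\big)\le\varepsilon\qquad\text{for all }i\in\sV\text{ and all }t\ge t_* .
\end{equation}
\end{Definition}

\subsection*{A discussion on the model}
Equation \eqref{eq:net} is the scalar, autonomous case of the model of \cite{RS}. The noise is a fluctuating gain broadcast to all nodes. It carries no information about the alternatives, and when $f(0)=0$ it cannot change the opinion of an isolated node.

Definition \ref{def:cons} asks each node to be right on its own, with no final vote. Since $t_*$ does not depend on $N$, this must happen long before information has crossed a large network. The bound must also survive all later nonlinear evolution.

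\section{Majority consensus under any nonzero noise}\label{sec:main}

\begin{Theorem}\label{thm:main}
Suppose that:
\begin{enumerate}
\item $f\in\mathcal C^1$ is odd, and there is $R>0$ with $f(y)\le0$ for $y\ge R$;
\item the $x_i(0)\in[-M,M]$ are i.i.d., independent of $b$, and for some $\beta\in(0,1]$
$$
\Pp\big(x_i(0)>y\big)\ge\Pp\big(x_i(0)<-y\big)+\beta\qquad\text{for }0\le y<M;
$$
\item $c>0$ and $\sigma\ne0$.
\end{enumerate}
Then, for every $d\ge2$, network \eqref{eq:net} achieves uniform majority consensus on the homogeneous graphs of degree $d$. The bound \eqref{eq:goal} also holds if the noise is switched off at time $t_*$. On every infinite homogeneous graph,
$$
\lim_{t\to\infty}\Pp\big(x_i(t)>0\mid b\big)=1\qquad a.s.
$$
\end{Theorem}

The basic example for Hypothesis 2 is $x_i(0)=\pm M$ with probabilities $(1\pm\beta)/2$. The proof has five steps.

\subsection*{Step 1: quiet intervals}
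Let $z(t)$ be the solution for an isolated node with $z(0)=M$. Hypothesis 1 gives $f(0)=0$ and $f(y)\le C_fy$ for $y\ge0$, with some constant $C_f$. Hence $z$ is positive and global. It does not depend on the graph. Put
$$
\Omega(y)=\max_{[-y,y]}f'-\min_{[-y,y]}f' .
$$

\begin{Lemma}\label{lem:comp}
Fix a continuous $B$. Solutions starting in $[-M,M]^{\sV}$ are global and satisfy $|x_i|\le z$. For two such solutions and $t_0<t_1$, there is a matrix $\Phi$ with $x(t_1)-x'(t_1)=\Phi\,(x(t_0)-x'(t_0))$ and
\begin{equation}\label{eq:Phi}
\kappa H_{t_1-t_0}\le\Phi\le\kappa\exp\Big(\int_{t_0}^{t_1}\Omega(z(t))\,dt\Big)H_{t_1-t_0},
\end{equation}
where $\kappa>0$ does not depend on the two solutions.
\end{Lemma}

\begin{proof}
While both solutions exist, $w=\tilde x-\tilde x'$ solves $\dot w_i=-c(Lw)_i+V_i(t)w_i$. Here $V_i$ is the average of $f'$ between $x_i'$ and $x_i$, which is bounded uniformly in $i$ on compact time intervals. If $X$ is the random walk started at $i$, the Feynman--Kac formula gives
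$$
\Phi(i,k)=e^{B(t_1)-B(t_0)}\,\E\Big[\exp\Big(\int_{t_0}^{t_1}V_{X(t_1-t)}(t)\,dt\Big);\ X(t_1-t_0)=k\Big]\ge0 .
$$
So the flow preserves order. Comparison with the spatially constant solutions $\pm z$ gives $|x_i|\le z$ and global existence. Thus $V_i(t)$ lies between the minimum and the maximum of $f'$ on $[-z(t),z(t)]$, which gives \eqref{eq:Phi}.
\end{proof}

In particular, for $t>0$, each $x_i(t)$ is strictly increasing in every initial value. It is also continuous in the product topology, by \eqref{eq:Phi} and dominated convergence.

Call $[t_0,t_1]$ \emph{quiet} if $\int_{t_0}^{t_1}\Omega(z)\,dt\le1$. On a quiet interval of length $2T$,
\begin{equation}\label{eq:quiet}
\kappa H_{2T}\le\Phi\le3\kappa H_{2T}.
\end{equation}

\begin{Lemma}\label{lem:quiet}
For all $T,y>0$, almost surely there is an interval of length $2T$ on which $z\le y$.
\end{Lemma}

\begin{proof}
We have $\frac d{dt}(\log z-B)=f(z)/z$. This is nonpositive while $z\ge R$, and $B(t)\to-\infty$ a.s. Hence $z\le R$ at arbitrarily large times. If $z(\tau)\le R$ at a stopping time $\tau$, then
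$$
z(\tau+t)\le R\exp\big(C_ft+B(\tau+t)-B(\tau)\big).
$$
Since $\sigma\neq0$, the right side is at most $y$ for all $t\in[1,1+2T]$ with a fixed positive probability, independently of the past. Repeat this trial at successive such stopping times, at least $1+2T$ apart. Almost surely one trial succeeds.
\end{proof}

Let $\tau_T$ be the least integer $n$ such that $[0,n]$ contains a quiet interval of length $2T$. Since $\Omega(y)\to0$ as $y\to0$, it is a.s.\ finite. It depends on neither the graph nor the initial opinions.

\subsection*{Step 2: random walk bridges spread out}
Define
\begin{equation}\label{eq:eta}
\eta_{\sG}(T)=\sup_{i,v,k\in\sV}\frac{H_T(i,v)H_T(v,k)}{H_{2T}(i,k)} .
\end{equation}
The ratio is the probability that the walk, conditioned to go from $i$ to $k$ in time $2T$, is at $v$ at time $T$. We need a bound that holds however far apart $i$ and $k$ are.

\begin{Lemma}\label{lem:bridge}
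For all $c,d$ and $\eta>0$, there are $T$ and $N_0$ such that $\eta_{\sG}(T)\le\eta$ for every vertex-transitive graph of degree $d$ with $N_0\le N\le\infty$.
\end{Lemma}

\begin{proof}
Let $\Pi=I-L/(2d)$ and $\Lambda=2cd$. The walk is the Markov chain with matrix $\Pi$, stepped at the rings of a Poisson clock of rate $\Lambda$. The matrix $\Pi$ is positive semidefinite. By transitivity,
$$
q_n:=\Pi^n(v,v)=\int_{[0,1]}\lambda^n\,d\varrho(\lambda)
$$
for a spectral measure $\varrho$ that does not depend on $v$. The sequence $q_n$ is log-convex, so $q_nq_{n'}/q_{n+n'}$ is nonincreasing in each index. Put $\omega_{\sG}(\ell)=q_\ell^2/q_{2\ell}$, which is nonincreasing in $\ell$. We first show that, for every integer $\ell\ge1$,
\begin{equation}\label{eq:etabound}
\eta_{\sG}(T)\le\omega_{\sG}(\ell)+\frac{2\ell}{\sqrt{\Lambda T}} .
\end{equation}

Condition the walk to go from $i$ to $k$ in time $2T$. Let $n$ and $m$ count the rings in $[0,2T]$ and $[0,T]$. Given $n$, the variable $m$ is binomial with parameters $(n,1/2)$, and is independent of the discrete path. If that path visits $v$, let $m_1$ and $m_2$ be the indices of its first and last visits. Given $n,m,m_1,m_2$, the piece between these visits is a bridge from $v$ to $v$. For $m_1\le m\le m_2$, it is at $v$ at index $m$ with probability
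$$
q_{m-m_1}q_{m_2-m}/q_{m_2-m_1}.
$$
This is at most $\omega_{\sG}(\ell)$ unless $m-m_1<\ell$ or $m_2-m<\ell$. There are at most $2\ell$ such exceptional values of $m$. Given the discrete path, each has probability at most $(n+1)^{-1/2}$.

The law of $n$ is proportional to $(2\Lambda T)^n\Pi^n(i,k)/n!$. Its density relative to the Poisson law of mean $\Lambda T$ is thus proportional to $2^n\Pi^n(i,k)$. This is nondecreasing in $n$, because $\Pi\ge I/2$ entrywise. So $n$ stochastically dominates that Poisson law, and
$$
\E(n+1)^{-1/2}\le\big(\E(n+1)^{-1}\big)^{1/2}\le(\Lambda T)^{-1/2}.
$$
This proves \eqref{eq:etabound}.

Next we show that $\omega_{\sG}(\ell)\to0$ if $\sG$ is infinite. Let $\lambda_*$ be the top of the support of $\varrho$. All nodes have the same spectral measure, so $\lambda_*$ is the norm of $\Pi$ on $\ell^2(\sV)$. For $0<\lambda<\lambda_*$, the Cauchy--Schwarz inequality gives
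$$
q_\ell\le\lambda^\ell+\varrho\big((\lambda,\lambda_*]\big)^{1/2}q_{2\ell}^{1/2}.
$$
Since $q_{2\ell}^{1/(2\ell)}\to\lambda_*$, we obtain $\lim_\ell\omega_{\sG}(\ell)\le\varrho(\{\lambda_*\})$.

An atom at $\lambda_*$ would give an eigenvector in $\ell^2$. The absolute value of any such eigenvector also maximizes the Rayleigh quotient, so it is an eigenvector too, and by connectedness it has no zeros. The eigenspace is therefore one-dimensional. Its positive unit vector is fixed by all automorphisms, hence constant. This is impossible on an infinite graph, so there is no atom.

Finally, we claim that for some $\ell$, every transitive graph of degree $d$ with at least $\ell$ nodes has $\omega_{\sG}(\ell)\le\eta/2$. Otherwise, choose a counterexample $\sG_\ell$ for each $\ell$. Along a subsequence, the rooted ball of each fixed radius is eventually constant up to isomorphism. These balls define an infinite connected graph $\sG_\infty$ of degree $d$. Any two of its rooted balls of equal radius are isomorphic, so it is transitive by K\"onig's lemma. Now $\omega_{\sG}(n)$ depends only on a ball of radius $2n$, and $\omega_{\sG_\ell}(n)>\eta/2$ for $\ell\ge n$. Hence $\omega_{\sG_\infty}(n)\ge\eta/2$ for all $n$, a contradiction.

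Take $N_0=\ell$, and then $T$ large in \eqref{eq:etabound}.
\end{proof}

\subsection*{Step 3: one node rarely outweighs a sparse random group}
We first interpolate between unbiased and biased data. Hypothesis 2 with $y=0$ gives $2\Pp(x_i(0)<0)\le1-\beta$. So there is a symmetric law $\nu$ on $[-M,M]$ with
$$
(1-\beta)\,\nu\big((y,M]\big)=\Pp\big(x_i(0)<-y\big),\qquad 0\le y<M .
$$
Take independent variables $U_j$, uniform on $[0,1]$, and $\zeta_j$, with law $\nu$. For $0\le p\le\beta$, set
$$
\xi^p_j=\begin{cases}M&\text{if }U_j\le p,\\-M&\text{if }p<U_j\le\beta,\\ \zeta_j&\text{if }U_j>\beta.\end{cases}
$$
Then $\xi^p$ increases with $p$, and $\xi^{\beta/2}$ has a symmetric law. Moreover $x(0)$ stochastically dominates $\xi^\beta$: the negative tails agree, and Hypothesis 2 compares the positive tails.

In Steps 3 and 4, $\sG$ is homogeneous and $B$ is a fixed continuous function with a quiet interval $[t_0,t_1]$ of length $2T$. We write $\eta=\eta_{\sG}(T)$, and $x(t;\xi)$ for the solution starting from $\xi$.

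\begin{Lemma}\label{lem:node}
For $0\le p<p+\delta\le\beta$ and every node $j$,
$$
\Pp\Big(x(t_1;S_j^+\xi^p)\le x(t_1;S_j^-\xi^{p+\delta})\ \text{at all nodes}\Big)\ge1-\frac{4\eta}\delta .
$$
\end{Lemma}

The bound does not depend on $t_0$, nor on the evolution before $t_0$.

\begin{proof}
Let $J=\{j:p<U_j\le p+\delta\}$ and
$$
w^j(t)=x(t;S_j^+\xi^p)-x(t;S_j^-\xi^{p+\delta}).
$$
For $j\in J$, this compares raising node $j$ alone with raising all the other nodes of $J$. For distinct $j,k\in J$ we have $S_j^+\xi^p\le S_k^-\xi^{p+\delta}$, and likewise with $j$ and $k$ exchanged. Order preservation gives
\begin{equation}\label{eq:pair}
w^j(t)+w^k(t)\le0 .
\end{equation}
Thus two members of $J$ cannot both outweigh the rest at the same node.

Put $h^j=w^j(t_0)^+$ for $j\in J$, and $h^j=0$ otherwise. By \eqref{eq:pair} these vectors have disjoint supports, so $h=\sum_jh^j$ is bounded. Also, for distinct $j,k\in J$, we have $w^j(t_0)\le-h^k$ on the support of $h^k$. Therefore
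$$
w^j(t_0)\le h^j-(h-h^j),\qquad j\in J .
$$
Apply the matrix $\Phi$ of the pair of solutions defining $w^j$, and use \eqref{eq:quiet}:
\begin{equation}\label{eq:wbound}
w^j(t_1)\le\kappa\big(4H_{2T}h^j-H_{2T}h\big),\qquad j\in J .
\end{equation}

Define the share of $j$ at node $v$ by $\rho^j_v=(H_Th^j)_v/(H_Th)_v$, with $\rho^j_v=0$ if $h=0$. Then $\sum_j\rho^j_v\le1$. The construction commutes with automorphisms, so \eqref{eq:mtp} applies to $F(j,v)=\E\rho^j_v$ and gives
\begin{equation}\label{eq:share}
\E\sum_v\rho^j_v\le1 .
\end{equation}
On the other hand, \eqref{eq:eta} implies $H_T(i,v)(H_Th)_v\le\eta\,(H_{2T}h)_i$. Hence
$$
(H_{2T}h^j)_i=\sum_vH_T(i,v)(H_Th)_v\,\rho^j_v\le\eta\,(H_{2T}h)_i\sum_v\rho^j_v .
$$
By \eqref{eq:wbound}, if $j\in J$ and $\sum_v\rho^j_v\le1/(4\eta)$, then $w^j(t_1)\le0$ at all nodes. Markov's inequality and \eqref{eq:share} now give
$$
\Pp\big(j\in J,\ w^j(t_1)\not\le0\big)\le4\eta .
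$$
The event $\{j\in J\}$ has probability $\delta$ and is independent of $w^j$, which does not involve $U_j$. The lemma follows.
\end{proof}

\subsection*{Step 4: a sharp threshold for the future}
Call $A\subset[-M,M]^{\sV}$ \emph{admissible} if it is open, and if $\xi\in A$ and $x(t_1;\xi)\le x(t_1;\xi')$ together imply $\xi'\in A$. Admissible sets are increasing. By Lemma \ref{lem:comp}, the set $\{\xi:x_i(t;\xi)>y\}$ is admissible for all $y\in\R$ and $t\ge t_1$. Put
$$
\gamma=\frac{c_0\beta}{16},\qquad\Theta(\eta)=\Big(\frac{2^{10}\eta}{\beta^2}\Big)^{\gamma}.
$$

\begin{Lemma}\label{lem:sharp}
For every admissible $A$,
$$
\Pp\big(\xi^{5\beta/8}\in A\big)\,\Pp\big(x(0)\notin A\big)\le\Theta(\eta).
$$
\end{Lemma}

\begin{proof}
We may assume $\eta\le1/4$, since otherwise $\Theta(\eta)>1$. Let $p_1=5\beta/8$, $p_2=3\beta/4$ and $\delta=\beta\sqrt\eta/4\le\beta/8$. Write
$$
\phi(p)=\Pp(\xi^p\in A),\qquad\phi_j^\pm(p)=\Pp(S_j^\pm\xi^p\in A),
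$$
and let $I_j^p$ denote influence under the law of $\xi^p$.

Let $p\in[p_1,p_2]$. Lemma \ref{lem:node} gives $\phi_j^+(p)\le\phi_j^-(p+\delta)+4\eta/\delta$. On the event $7\beta/8<U_j\le\beta$, both $\xi^p_j$ and $\xi^{p+\delta}_j$ equal $-M$. Therefore
$$
\phi(p+\delta)-\phi(p)\ge\frac\beta8\big(\phi_j^-(p+\delta)-\phi_j^-(p)\big).
$$
Combining the two bounds,
$$
\sup_jI_j^p(A)\le\frac8\beta\big(\phi(p+\delta)-\phi(p)\big)+\frac{4\eta}\delta .
$$
Since $0\le\phi\le1$, the integral of $\phi(p+\delta)-\phi(p)$ over $[p_1,p_2]$ is at most $\delta$. Thus
\begin{equation}\label{eq:avg}
\int_{p_1}^{p_2}\sup_jI_j^p(A)\,dp\le\frac{8\delta}\beta+\frac{\beta\eta}{2\delta}=4\sqrt\eta .
\end{equation}

To use Theorem \ref{thm:infl}, take finite sets $\sV_n\uparrow\sV$. Let $A_n$ consist of those $\xi$ that lie in $A$ after all entries outside $\sV_n$ are lowered to $-M$. As $A$ is open and increasing, $A_n\uparrow A$. Also
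$$
I_j^p(A_n)\le I_j^p(A)+\Pp(S_j^-\xi^p\in A\setminus A_n)\le I_j^p(A)+\frac8\beta\Pp(\xi^p\in A\setminus A_n).
$$
Let $\bar I_n$ be the average of $\max_jI_j^p(A_n)$ over $p\in[p_1,p_2]$. By \eqref{eq:avg} and dominated convergence, $\limsup_n\bar I_n\le32\sqrt\eta/\beta$.

Put $\phi_n(p)=\Pp(\xi^p\in A_n)$. Increasing $p$ moves mass from $-M$ to $M$ at unit rate in each entry, so $\phi_n'(p)=\sum_jI_j^p(A_n)$. The laws of $\xi_j^p$, $0<p<\beta$, are mutually absolutely continuous. Hence on $[p_1,p_2]$ the function $\phi_n$ is identically $0$, identically $1$, or has all its values in $(0,1)$. In the last case, Theorem \ref{thm:infl} and Jensen's inequality give
$$
\Big[\log\frac{\phi_n}{1-\phi_n}\Big]_{p_1}^{p_2}\ge\frac{c_0\beta}8\log\frac1{\bar I_n}.
$$
In all three cases, $\phi_n(p_1)(1-\phi_n(p_2))\le\bar I_n^{\,2\gamma}$. Letting $n\to\infty$ gives $\phi(p_1)(1-\phi(p_2))\le\Theta(\eta)$. Finally, $x(0)$ stochastically dominates $\xi^{p_2}$.
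\end{proof}

\subsection*{Step 5: conclusion}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on $b$, let $t\ge\tau_T$, and take $A=\{\xi:x_i(t;\xi)>0\}$. Let $X^\pm=x_i(t;S_i^\pm\xi^{\beta/2})$. Then $X^+>X^-$ by strict monotonicity. Since $f$ is odd, $X^-$ has the law of $-X^+$. Hence
$$
\Pp(X^+>0)\ge\Pp(X^-\ge0)=\Pp(X^+\le0),
$$
so $\Pp(X^+>0)\ge1/2$. The event $U_i\le\beta/2$ is independent of $X^+$, and therefore
$$
\Pp(\xi^{5\beta/8}\in A)\ge\Pp(\xi^{\beta/2}\in A)\ge\beta/4 .
$$
Lemma \ref{lem:sharp} yields
\begin{equation}\label{eq:final}
\Pp\big(x_i(t)\le0\mid b\big)\le\frac4\beta\,\Theta\big(\eta_{\sG}(T)\big)\qquad\text{for all }t\ge\tau_T .
\end{equation}
By Lemma \ref{lem:bridge}, choose $T$ and $N_0$ so that the right side is at most $\varepsilon/2$ whenever $N\ge N_0$. Then choose $t_*$ with $\Pp(\tau_T>t_*)\le\varepsilon/2$. This proves \eqref{eq:goal}.

Steps 3 and 4 apply to any continuous $B$ with a quiet interval. So on $\{\tau_T\le t_*\}$, the bound \eqref{eq:final} remains valid when $B$ is held constant after $t_*$. On an infinite graph, apply \eqref{eq:final} along a sequence of values of $T$ with $\eta_{\sG}(T)\to0$ to get the last assertion.
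\end{proof}

\subsection*{Remarks on Theorem \ref{thm:main}}
\begin{itemize}
\item None of $\beta$, $c$, $\sigma$ can be allowed to vanish. Symmetric data give $\Pp(x_i(t)>0)\le1/2$. For $c=0$ no opinion ever changes. The case $\sigma=0$ is discussed in Section \ref{sec:appl}.
\item The conclusions extend to noisy measurements $x_i(0)=\theta+e_i$, with any $\theta>0$ and i.i.d.\ symmetric errors whose support is an interval $[-M,M]$. Indeed, the smaller data $\min(x_i(0),M)$ satisfy Hypothesis 2 with $\beta=\min_{0\le y\le M}\Pp(|e_i-y|<\theta)>0$, and order is preserved.
\item The values of $T$ and $N_0$ depend only on $c,d,\beta,\varepsilon$. The node dynamics and the noise intensity enter only through $\tau_T$, a waiting time for one isolated node. For weak noise this wait may be very long, and we make no claim that $t_*$ is small.
\end{itemize}

\section{An application: accurate collective decisions from weak noise}\label{sec:appl}

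We now take $f(y)=ry-y^3$ with $r>0$, the decision model of \cite{RS}.

\textbf{The network without noise.} Let $\sigma=0$, $cd<r/4$ and $x_i(0)=\pm\sqrt r$. Then $|x_j|\le\sqrt r$ at all times, and at $x_i=\sqrt r/2$ we have
$$
\dot x_i\ge\tfrac38r^{3/2}-\tfrac32cd\sqrt r>0 .
$$
By this and the symmetric inequality, no node ever changes its opinion, however large the majority is.

\textbf{One node with noise.} Put $Y(t)=(r-\sigma^2/2)t+\sigma b(t)$. Solving \eqref{eq:path} gives
\begin{equation}\label{eq:z}
z(t)^2=\frac{M^2e^{2Y(t)}}{1+2M^2\int_0^te^{2Y}},\qquad
K(t):=\int_0^tz^2=\frac12\log\Big(1+2M^2\int_0^te^{2Y}\Big).
\end{equation}
Thus $K(t)\to\infty$ a.s.\ if $\sigma^2\le2r$. By time reversal, $z(t)^{-2}$ has the law of $M^{-2}e^{-2Y(t)}+2\int_0^te^{-2Y}$. So $z(t)\to0$ in probability if $\sigma^2\ge2r$. If $\sigma^2<2r$, then $z(t)$ converges in law to
$$
z_\infty=\Big(2\int_0^\infty e^{-2Y}\Big)^{-1/2}>0 .
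$$

\begin{Theorem}\label{thm:cubic}
Let $f(y)=ry-y^3$ with $r>0$, and suppose that Hypotheses 2 and 3 of Theorem \ref{thm:main} hold.
\begin{enumerate}
\item Let $\sigma^2\le2r$. For all $d$ and $\varepsilon>0$ there are $N_0$ and $t_*$ such that, on every homogeneous graph of degree $d$ with $N_0\le N\le\infty$,
$$
\E\,\big|x_i(t)/z(t)-1\big|\le\varepsilon\qquad\text{for all }t\ge t_* .
$$
In particular, if $\sigma^2<2r$ and the graph is infinite, then $x_i(t)$ converges in law to $z_\infty$.
\item There is a constant $C$, depending only on $\beta$, with the following property. On every finite homogeneous graph with $N\ge2$ nodes, with probability at least $1-CN^{-\gamma}$, all nodes are positive from some time on and, with $s=\frac1N\sum_jx_j$,
$$
\limsup_{t\to\infty}\frac1t\log|x_i(t)-s(t)|\le-c\lambda_2\qquad\text{for all }i .
$$
\end{enumerate}
\end{Theorem}

\begin{proof}
Condition on $b$. The ratio $u=x/z$ takes values in $[-1,1]^{\sV}$ and solves
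\begin{equation}\label{eq:u}
\dot u=-cLu+z^2(u-u^3).
\end{equation}
Put $\alpha=\frac12\tanh(\beta/4)$. We first show that
\begin{equation}\label{eq:bias}
\E\,u_i(t;\xi^{5\beta/8})\ge2\alpha\qquad\text{for all }t\ge0 .
\end{equation}

\textbf{Proof of \eqref{eq:bias}.} We use the voting representation of \cite{DFL,EFP}. A particle starts at node $i$ at time $t$ and performs the random walk backwards in time. At time $t'$ it is replaced, at rate $2z(t')^2$, by three independent copies. Almost surely, finitely many particles reach time $0$. Given the initial data, they vote $\pm1$ independently, and a particle at node $k$ has mean vote $u_k(0)$. Each parent takes the majority vote of its three children.

The majority of three independent votes of mean $y$ has mean $(3y-y^3)/2$. Conditioning on the first branching shows that the mean vote $g_i(t)$ of the root satisfies
$$
g(t)=e^{-2K(t)}H_tu(0)+\int_0^tz(t')^2e^{-2(K(t)-K(t'))}H_{t-t'}\big(3g-g^3\big)(t')\,dt' .
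$$
This is an integral form of \eqref{eq:u}, so $g=u$ by uniqueness.

Now fix the tree and its positions, and use the random data $\xi^p$. Group the votes at time $0$ by node. The groups are independent. Each has a law of the form $p\,\delta_++(\beta-p)\delta_-+(1-\beta)\nu_k$, where $\delta_\pm$ are the point masses at the unanimous votes and $\nu_k$ is symmetric and independent of $p$. The root vote is an odd increasing function of all votes. Let $\psi(p)$ be the probability that it is $+1$. Let $\pi_k$ be the probability that it changes when group $k$ is changed from all $-1$ to all $+1$. Then $\psi(\beta/2)=1/2$ and $\psi'=\sum_k\pi_k$.

The variance of a function of independent groups is at most the sum of its expected conditional variances in each group (the Efron--Stein inequality). Thus $\psi(1-\psi)\le\frac14\sum_k\pi_k$, and we get an inequality of Moore--Shannon type \cite{MS}:
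$$
\psi'\ge4\psi(1-\psi).
$$
Integrating gives $2\psi(p)-1\ge\tanh(2p-\beta)$ for $\beta/2\le p\le\beta$. Averaging over the tree proves \eqref{eq:bias}.

\textbf{Part 1.} Since $u_i\le1$, \eqref{eq:bias} gives $\Pp(u_i(t;\xi^{5\beta/8})>\alpha)\ge\alpha$. Write $\Theta=\Theta(\eta_{\sG}(T))$. By Lemma \ref{lem:sharp}, the solution starting from $x(0)$ satisfies
$$
\Pp\big(u_i(t)\le\alpha\mid b\big)\le\Theta/\alpha\qquad\text{for }t\ge\tau_T .
$$
Let $Q(t)=\E[1-u_i(t)\mid b]\in[0,2]$. By transitivity it does not depend on $i$, so the coupling term in \eqref{eq:u} has zero mean. For $y\in[-1,1]$,
$$
y-y^3\ge\alpha(1-y)-2\cdot1_{\{y\le\alpha\}} .
$$
Hence $\dot Q\le-z^2(\alpha Q-2\Theta/\alpha)$ for $t\ge\tau_T$. It follows that, for all $t\ge0$,
$$
Q(t)\le\frac{2\Theta}{\alpha^2}+2\min\big\{1,e^{-\alpha(K(t)-K(\tau_T))}\big\}.
$$
Choose $T$ and $N_0$ by Lemma \ref{lem:bridge} so that the first term is at most $\varepsilon/2$. The second term does not depend on the graph, and its expectation over $b$ tends to zero because $K(t)\to\infty$. This proves the bound. Convergence in law follows from $x_i=zu_i$.

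\textbf{Part 2.} On a finite graph $H_t(i,k)\to1/N$. Choose $T$ with
$$
\eta_{\sG}(T)\le2/N,\qquad\sum_k\big|H_{2T}(i,k)-1/N\big|\le\alpha/2 .
$$
By Lemma \ref{lem:quiet}, almost surely there is an interval $[t_0,t_1]$ of length $2T$ with $\int_{t_0}^{t_1}z^2\le\alpha/2$. It is quiet, because $\Omega(z)=3z^2$. Let $\bar u$ be the average of the entries of $u$. Variation of constants in \eqref{eq:u}, with $|u_i-u_i^3|\le1$, gives
$$
u_i(t_1)\ge\bar u(t_0)-\alpha\qquad\text{for all }i .
$$
For the data $\xi^{5\beta/8}$, \eqref{eq:bias} gives $\Pp(\bar u(t_0)>\alpha)\ge\alpha$. So the admissible set $A=\{\xi:\min_ix_i(t_1;\xi)>0\}$ satisfies $\Pp(\xi^{5\beta/8}\in A)\ge\alpha$. By Lemma \ref{lem:sharp},
$$
\Pp\big(x(0)\notin A\mid b\big)\le\Theta(2/N)/\alpha=:CN^{-\gamma}.
$$

Suppose that $x(0)\in A$. Let $a$ solve $\dot a=z^2(a-a^3)$ with $a(t_1)=\min_iu_i(t_1)$. By comparison, $0<a\le u_i\le1$ for $t\ge t_1$. Let $w_i=u_i-\bar u$, and let $|w|$ be the Euclidean norm. The derivative of $y-y^3$ is at most $1-a^2$ on $[a,1]$, so
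$$
\frac12\frac d{dt}|w|^2\le\big(-c\lambda_2+z^2(1-a^2)\big)|w|^2=\Big(-c\lambda_2+\frac{\dot a}a\Big)|w|^2 .
$$
Thus $|w(t)|\le|w(t_1)|\,e^{-c\lambda_2(t-t_1)}/a(t_1)$. Finally $x_i-s=zw_i$, and \eqref{eq:z} gives
$$
z(t)^2\le\tfrac12\exp\Big(2\max_{t-1\le t'\le t}|Y(t)-Y(t')|\Big)=e^{o(t)}\qquad a.s.,
$$
because $Y(t)/t$ converges. This proves the stated rate.
\end{proof}

Part 2 gives exponential synchronization, the property studied in \cite{RS}, without condition \eqref{eq:RS}, and it identifies the chosen alternative. In exchange, it concerns homogeneous graphs and holds with high probability over the initial evidence, whereas \eqref{eq:RS} covers every initial state.

\section{Conclusions}

For odd, dissipative scalar nodes on a homogeneous graph, with bounded i.i.d.\ evidence that has a positive margin, a common multiplicative noise does not have to exceed any threshold to induce a collective decision. Any nonzero intensity leads all but a small expected fraction of a large network to the majority alternative. At fixed degree, the time needed is independent of the network size, and a burst of noise of that duration is enough. For cubic nodes, weak noise achieves this while keeping the states away from the undecided value.

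Three questions remain. On infinite graphs we have not shown that each node changes its opinion only finitely often. We have not determined the true order of $t_*$ in terms of the noise intensity and the required accuracy. Finally, homogeneity is used in both Lemma \ref{lem:bridge} and Lemma \ref{lem:node}, so irregular networks need a different argument.

\end{document}
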